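# Near-Optimal Noise Gain in Distributed Parameter Learning under Partial Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a network of estimators that learn a constant parameter in $\mathbb R^n$ from noisy linear measurements and transmit only their current estimates. Cao et al. treated this problem on a fixed strongly connected digraph, with Partial Persistent Excitation (PPE) at every node and with excited subspaces that together span $\mathbb R^n$. Here PPE is required only of the network as a whole, and the digraph may switch, provided it is uniformly jointly strongly connected. Noise is measured by its largest discounted root mean square value among the sensors. Given a common clock and error-free links, a nonlinear protocol is constructed whose noise gain on the excited subspace is, up to a delay, within any prescribed factor greater than one of the best gain of a fusion center. The factor is independent of the graph and of the number of nodes, but the delay bound grows rapidly with $n$. A faster mode loses a factor $O(\sqrt n)$ and uses $O(n\log n)$ network traversals per update. Without noise, it is exact on the excited subspace at most $4n+2$ traversals after that subspace stops growing, however weak the excitation. These delay bounds use a known bound on the traversal time. If none is known, the same gains are eventually attained with a growing delay.

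## I. Introduction

Persistent excitation (PE) is the classical condition for learning the parameter of a linear regression exponentially and robustly. When it fails, part of the parameter may still be learned. Marino and Tomei [2] studied regressors that lack persistency of a given order. Mejia Uzeda and Broucke [3], [4] showed how to estimate an excited subspace and when such a subspace is well defined. Cao et al. [1] formulated the PPE condition and gave an algorithm that converges to the discounted least squares estimate under it.

Deficient excitation is typical of sensor networks. The distributed result of [1], its Theorem 3, assumes that every local regressor is PPE, that the local subspaces span the whole space, and that the digraph is fixed and strongly connected. The nodes exchange estimates only. Their errors converge exponentially to a bounded reference trajectory, and to zero if there is no noise. The size of that trajectory is not compared with what the data allow, and it can be larger by an arbitrary factor (Section V). Optimizing the distributed estimate under noise is identified in [1] as a central difficulty.

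Other protocols that exchange estimates converge exponentially under cooperative PE on fixed graphs [5], [6], or solve noise-free linear equations on jointly connected digraphs [7]. A recent analysis of distributed observers on switching digraphs assumes commuting couplings [8]. The bounds in these works depend on the network.

More has been obtained with larger messages or special graphs. Diffusion least squares exchanges matrices [9], the finite-time method of [10] exchanges kernels, and constraints consensus exchanges sets of constraints [11], [12]. On undirected graphs, sliding modes recover the pooled least squares estimate in finite time [13], [14]. Under bounded noise, however, even the pooled estimate of $N$ sensors can miss the best gain by a factor of order $\sqrt N$ (Section V).

This paper improves Theorem 3 of [1] in three respects, while each node still transmits only its estimate.

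1. **Assumptions.** No individual regressor has to be PPE, and the network may leave some directions unexcited. The digraph may be disconnected at every instant. Nodes need no identifiers or out-degrees.
2. **Noise gain.** The error bound is within any prescribed factor greater than one of the best centralized bound for the same data, with a delay. To our knowledge, no earlier protocol that exchanges only estimates has such a guarantee, even up to a factor depending on $n$.
3. **Convergence time.** Without noise the error on the excited subspace vanishes in finite time. The time bound is independent of the initial error, the excitation level, and the angles between local subspaces. No sampled protocol that is linear with locally determined coefficients has this property.

These improvements have a price. The protocol needs a common clock and exact copying of messages, and its estimates are piecewise constant. It does not reproduce the reference trajectory of [1].

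The design draws on several known ideas. Flooding of a maximum is standard [15]. The underlying optimization is Kelley's cutting-plane method [16], and running a cutting-plane method on commonly known cuts goes back to [17]. Inferring a neighbor's information from its announced estimate appears in [18]. The determinant argument for Lemma 2 follows Khachiyan [19]; see also [20]. The benchmark and the factor two in Lemma 1 are in the spirit of set-membership estimation [21]. The contribution is a protocol in which every message both satisfies the near-optimal error bound and helps to specify the next cut.

Section II states the problem. Section III develops one learning cycle, and Section IV contains the main theorem and the lower bounds. Section V gives examples, Section VI concludes, and Section VII collects the proofs.

### Notation

The Euclidean norm is $\|\cdot\|$. The range and kernel of $X$ are $\operatorname{Im}X$ and $\operatorname{Ker}X$. All projections are orthogonal. Vectors in $\mathbb R^{n+1}$ are written $u=(v,s)$ with $v\in\mathbb R^n$ and $s\in\mathbb R$.

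## II. Preliminaries

### A. Problem Formulation

Node $i\in\{1,\dots,N\}$ observes $\phi_i(t)\in\mathbb R^n$ and

$$z_i(t)=\phi_i^\top(t)\theta+\varepsilon_i(t).\tag{1}$$

The regressors and noises are measurable and bounded. Let $L>0$ satisfy $\|\phi_i(t)\|\le L$ for all $i$ and $t$. The nodes know neither $L$ nor a bound on $\theta$ or on the noise.

**Definition 1 (Collective PPE).** The regressors are *collectively PPE* if there are $T,k_a,k_b>0$ and a projection $\Phi\ne0$ such that

$$k_a\Phi\le\sum_{i=1}^N\int_t^{t+T}\phi_i(\tau)\phi_i^\top(\tau)\,d\tau\le k_b\Phi,\qquad t\ge0.\tag{2}$$

Summing the local inequalities assumed in [1, Theorem 3] gives (2) with $\Phi=I$. None of the quantities in (2) is known to the nodes.

Node $i$ chooses a forgetting factor $\beta_i>0$ and runs, from zero initial values, the filters

$$\dot Q_i=\beta_i(\phi_i\phi_i^\top-Q_i),\qquad \dot b_i=\beta_i(z_i\phi_i-b_i),\qquad \dot p_i=\beta_i(z_i^2-p_i).$$

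They determine the local least squares residual $r_i\ge0$ through

$$r_i(\vartheta,t)^2=\beta_i\int_0^te^{-\beta_i(t-\tau)}\big(z_i(\tau)-\phi_i^\top(\tau)\vartheta\big)^2d\tau=\vartheta^\top Q_i\vartheta-2b_i^\top\vartheta+p_i .$$

Define the network residual, the noise level and the excitation seminorm by

$$r(\vartheta,t)=\max_ir_i(\vartheta,t),\qquad \bar\varepsilon(t)=r(\theta,t),\qquad \nu_t(v)=\max_i\big(v^\top Q_i(t)v\big)^{1/2}.$$

Note that $\bar\varepsilon(t)\le\max_i\sup_\tau|\varepsilon_i(\tau)|$. Let $\Phi(t)$ be the projection onto $\sum_i\operatorname{Im}Q_i(t)$. When $\Phi(t)\neq0$, put

$$\sigma(t)=\min\{\nu_t(v):v\in\operatorname{Im}\Phi(t),\ \|v\|=1\}.$$

**Definition 2 (Optimal Noise Gain).** For $x\in\mathbb R^n$, let $G(x,t)$ be the least $g\ge0$ such that

$$\|\Phi(t)(x-\vartheta)\|\le g\,r(\vartheta,t)\quad\text{for all }\vartheta\in\mathbb R^n,\tag{3}$$

with $G(x,t)=\infty$ if there is none. The *optimal noise gain* is $G^*(t)=\inf_xG(x,t)$.

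Every $\vartheta$ explains the observed data with a bounded noise of level $r(\vartheta,t)$. Suppose a fusion center computes some $x$ from all data up to time $t$, and let $g<G^*(t)$. Then there are a parameter and a noise that produce these data and give $\|\Phi(t)(x-\theta)\|>g\bar\varepsilon(t)$. Thus $G^*(t)$ is a lower bound for each individual data record.

**Problem 1.** Design estimates $\hat\theta_i(t)\in\mathbb R^n$, which are also the only messages, whose gain from $\bar\varepsilon$ to the error in the excited subspace is close to $G^*$.

### B. Switching Directed Communication Graph

Fix a common sampling period $\delta>0$. Estimates are constant on each period $[m\delta,(m+1)\delta)$. During that period, node $i$ receives $\hat\theta_j$ without error if $(j,i)$ is an edge of a digraph $\mathcal G_m$. Local computation time is neglected.

**Assumption 1.** There is an integer $D\ge1$ such that, for every $m$ and all $j\neq i$, some path from $j$ to $i$ has its successive edges in $\mathcal G_{m_1},\dots,\mathcal G_{m_l}$ with $m\le m_1<\dots<m_l<m+D$.

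If the union of any $B$ consecutive graphs is strongly connected and $N\geq2$, one may take $D=(N-1)B$. Indeed, the set reached from $j$ gains a node in every block of $B$ periods until it contains all nodes.

A *flood about $w\in\mathbb R^n$* lasts $D$ periods. Each node first sets its estimate to a proposal of its own. After each period, it keeps whichever of its own and the received estimates is farthest from $w$, breaking ties lexicographically. This rule takes a maximum in a total order. Hence, under Assumption 1, all nodes finish with the same farthest proposal, and every estimate held during the flood is one of the proposals.

### C. Supporting Lemmas

**Lemma 1.** The following statements hold, where those involving $\sigma(t)$ presuppose $\Phi(t)\ne0$.

1. For all $x,y\in\mathbb R^n$,
$$\sigma(t)\|\Phi(t)(x-y)\|\le\nu_t(x-y)\le r(x,t)+r(y,t),\tag{4}$$
$$|r(x,t)-r(y,t)|\le\nu_t(x-y)\le L\|\Phi(t)(x-y)\|.\tag{5}$$
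2. $1/L\le1/\sigma(t)\le G^*(t)\le2/\sigma(t)$. If $r(x,t)=0$, then $G(x,t)=G^*(t)$.
3. $\operatorname{Im}\Phi(t)$ is nondecreasing in $t$. Under (2), for all $t\ge T$,
$$\Phi(t)=\Phi,\qquad \sigma(t)^2\ge \frac{k_a}{N}\min_i\beta_ie^{-\beta_iT}.$$

**Lemma 2.** Let $R$ be a seminorm on $\mathbb R^d$, with $d\ge2$, and let $c>1$. Suppose vectors $u_1,\dots,u_K$ and linear functionals $\ell_1,\dots,\ell_K$ satisfy

$$|\ell_j|\le R,\qquad \ell_j(u_j)=R(u_j)>0,\qquad c\,|\ell_j(u_k)|<R(u_k)\quad(j<k).$$

Then $K\le\big(\frac{3c-1}{c-1}\big)^d$. If $c\ge3\sqrt d$, then $K\le2d\ln(3d)$.

The proofs are given in Sections VII-A and VII-B.

## III. Cooperative Learning from a Fixed Data Record

This section describes one *cycle*. At its starting time $t_k$, all nodes hold the same *center* $w=w_k$. Each node stores $Q_i(t_k),b_i(t_k),p_i(t_k)$ and uses these values throughout the cycle, while its filters keep running. The time argument is omitted. The common design constants $c>1$ and $\eta>0$ are arbitrary. For the analysis, put

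$$\lambda=\eta L(1+\eta L)^2 .$$

### A. Define the Residual Seminorm

For $u=(v,s)$, node $i$ can compute

$$R_i(u)=\big[(v+sw)^\top Q_i(v+sw)-2s\,b_i^\top(v+sw)+s^2p_i\big]^{1/2},$$

$$h_i(u)=Q_i(v+sw)-s\,b_i .$$

Each $R_i$ is a seminorm, and so is $R=\max_iR_i$. Moreover,

$$R(v,1)=r(w+v),\qquad R(v,0)=\nu(v).$$

Write $\rho_0=R(0,1)=r(w)$.

The nodes build a common list of linear functionals $\ell_j$ on $\mathbb R^{n+1}$, called *cuts*. The list defines the model $\mu=\max_j|\ell_j|$. At the start of a cycle the list is empty and $\mu=0$.

### B. Evaluate the Residual by Exchanging Estimates

A *test* of a common vector $u=(v,s)\neq0$ proceeds as follows. The first test of a cycle uses $u=(0,1)$ and reveals $\rho_0$. Later tests occur only if $\rho_0>0$, and their vectors are first multiplied by a positive number so that

$$\max\{\|v\|/(\eta\rho_0),\ |s|\}=1.\tag{6}$$

**First flood.** The nodes flood about $w$ with the proposals

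$$\hat\theta_i=w-\eta R_i(u)\frac{h_i(u)}{\|h_i(u)\|},\tag{7}$$

where the fraction is replaced by a fixed unit vector if $h_i(u)=0$. From the result $x_A$, every node computes $\rho=\|x_A-w\|/\eta$. The test *passes*, and ends, if $\rho\le c\mu(u)$. Otherwise it *fails*.

**Second flood.** If the test fails and $s\neq0$, the nodes flood about $w$ with the proposals

$$\hat\theta_i=\begin{cases}w-\eta^2h_i(u),&R_i(u)=\rho,\\ w,&\text{otherwise.}\end{cases}\tag{8}$$

From the result $x_B$, every node computes $h=(w-x_B)/\eta^2$ and appends the cut

$$\ell(v',s')=\frac1\rho\,h^\top\Big(v'-\frac{s'}{s}v\Big)+\frac{s'}{s}\rho .\tag{9}$$

If the test fails and $s=0$, the nodes instead test

$$\Big(v,\ \frac{\rho-c\mu(u)}{2(1+c)\rho_0}\Big).\tag{10}$$

It is shown below that this replacement also fails, so it produces a cut.

### C. Learning Cycle

The cycle has a *fast mode* and a *sharp mode*. All nodes use the same mode and the same deterministic rule for every choice.

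1. Test $(0,1)$. If it passes, set $w_{k+1}=w$ and stop.
2. Form a test list from the current model.
   - In fast mode, the list contains only $(v_\mu,1)$, where $v_\mu$ is the least-norm minimizer of $\mu(\cdot,1)$.
   - In sharp mode, it contains a basis of $\operatorname{Ker}\mu$ and the vertices of the polytope $\{\mu\le1\}\cap(\operatorname{Ker}\mu)^\perp$.
3. Test the entries in order. As soon as a cut is appended, return to step 2.
4. When all entries have passed, choose the next center and stop.
   - In fast mode, $w_{k+1}=w+v_\mu$.
   - In sharp mode, let $\Phi_\mu$ be the projection with kernel $\{v:\mu(v,0)=0\}$. Define $G_\mu(x)$ by (3), with $\Phi_\mu$ and $\mu(\vartheta-w,1)$ in place of $\Phi(t)$ and $r(\vartheta,t)$. Then $w_{k+1}$ is the minimizer of $G_\mu$ nearest to $w$.

**Theorem 1.** *Let Assumption 1 hold with $D$ known. For arbitrary bounded regressors and noises, all nodes finish the cycle together, with the same $w_{k+1}$, after at most $M$ floods. The number $M$ depends only on $n$, $c$ and the mode. Furthermore:*

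1. *$w_{k+1}-w_k\in\operatorname{Im}\Phi(t_k)$, and throughout the cycle*
$$\|\hat\theta_i(t)-w_k\|\le\frac\lambda L\,r(w_k,t_k).\tag{11}$$
2. *In sharp mode, $G(w_{k+1},t_k)\le c\,G^*(t_k)$.*
3. *In fast mode, $r(w_{k+1},t_k)\le c\min_\vartheta r(\vartheta,t_k)$. If $c\ge3\sqrt{n+1}$, one may take $M\le4(n+1)\ln(3n+3)+1$. If $\bar\varepsilon(t_k)=0$, the cycle uses at most $2n+1$ floods for every $c>1$.*

The proof is given in Section VII-C.

**Remark 1.** Up to scaling, $h_i(v,1)$ is the gradient of the local least squares cost at the trial point $w+v$. In fast mode, (7) and (8) are therefore gradient steps from $w$, evaluated at a look-ahead point. Their lengths are chosen deliberately so that the two winning estimates determine a cut. Noise can place the trial point very far from $\theta$. The scaling (6) keeps the transmitted estimates from following it.

## IV. Distributed Parameter Learning under Collective Partial Excitation

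The protocol begins with a flood about the origin in which each node proposes its prior estimate. The result is $w_0$, and $t_0=D\delta$. Cycles then run one after another, with cycle $k$ occupying $[t_k,t_{k+1})$. Put

$$\Gamma(t)=\begin{cases}c\,G^*(t)&\text{in sharp mode},\\ (1+c)/\sigma(t)&\text{in fast mode.}\end{cases}$$

By Lemma 1, $\Gamma(t)\le(1+c)G^*(t)$ in fast mode. For a projection $\Phi$, let

$$\theta^\Phi=\Phi\theta+(I-\Phi)w_0 .$$

This vector agrees with $\theta$ on the excited subspace and with the selected prior on its orthogonal complement. It equals $\theta$ when $\Phi=I$.

**Theorem 2.** *Let Assumption 1 hold with $D$ known, and let $c>1$ and $\eta>0$ be arbitrary.*

1. *Suppose the regressors are collectively PPE. For every bounded noise, every node $i$, and every $t\ge T+2MD\delta$, with $k$ determined by $t\in[t_k,t_{k+1})$,*
$$\|\hat\theta_i(t)-\theta^\Phi\|\le(1+2\lambda)\max_{j\in\{k-1,k\}}\Gamma(t_j)\,\bar\varepsilon(t_j).\tag{12}$$
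*Here $t-t_{k-1}\le2MD\delta$, and $\Gamma$ is bounded on $[T,\infty)$ uniformly in the measurements. If the noise vanishes after some time, the error decays exponentially at a rate of at least $\min_i\beta_i/2$.*
2. *Suppose $\varepsilon_i\equiv0$ for all $i$, with no excitation condition. Let $T_0$ be a time from which $\Phi(t)$ equals a constant $\Phi$; such a time always exists. Then $\hat\theta_i(t)=\theta^\Phi$ for all $i$ and all $t\ge T_0+2MD\delta$. In fast mode this holds for all*
$$t\ge T_0+(4n+2)D\delta .$$

The proof is given in Section VII-D.

In sharp mode, the factor multiplying $G^*$ in (12) is $c(1+2\lambda)$. It tends to one as $c\downarrow1$ and $\eta L\downarrow0$. In fast mode, $c=3\sqrt{n+1}$ and $\eta L\le1$ give a factor $O(\sqrt n)$ with $O(n\log n)$ floods per cycle. In both modes the graph affects only the delay.

Knowledge of $D$ can be removed. Give cycle $k$ a slot of $M+1$ floods, each lasting $k+1$ periods. The first flood is about the origin, and each node proposes its current center and adopts the result. The cycle starts after this flood, at a time again denoted $t_k$. A node that finishes early holds $w_k$ until the slot ends. A node that cannot complete the cycle keeps its center.

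**Corollary 1.** *Let Assumption 1 hold with $D$ unknown, use this schedule, and replace $w_0$ by $w_{D-1}$ in $\theta^\Phi$. Under collective PPE, (12) holds for all sufficiently large $t$, with $t-t_{k-1}=O(\sqrt t)$. In the setting of Theorem 2(2), $\hat\theta_i(t)=\theta^\Phi$ after a finite time.*

The proof is given in Section VII-E. The corollary applies to every network covered by [1, Theorem 3] and uses no information about the graph or the excitation.

Two questions remain. The benchmark $G^*$ refers to the current noise level, so an estimator with long memory might do better asymptotically. One may also ask whether nonlinearity is needed. Call a sampled protocol *locally linear* if each estimate is an affine function of the node's own past measurements and previously received estimates, with coefficients depending only on the node, its own regressor, the graph and the time.

**Theorem 3.**

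1. *Let the regressors be $T$-periodic with $\Phi=\Phi(T)\ne0$. Suppose some centralized estimator $\check\theta$, with unrestricted memory, satisfies*
$$\limsup_{t\to\infty}\|\Phi(\check\theta(t)-\theta)\|\le g\sup_{t\ge0}\bar\varepsilon(t)$$
*for every $\theta$ and every bounded noise. Then, for every data record,*
$$\limsup_{t\to\infty}G^*(t)\le g\,e^{T\max_i\beta_i/2}.$$
*For constant regressors the exponential factor can be omitted.*
2. *Consider two nodes that hear each other in every period, with $\phi_1=(1,a)^\top$, $\phi_2=(1,b)^\top$ and no noise. There are no locally linear protocol and time $t$ for which $\hat\theta_1(t)=\theta$ for all $\theta\in\mathbb R^2$, $a\in[0,1]$ and $b\in[2,3]$.*

The proof is given in Section VII-F.

**Remark 2.** The centers have a guarantee even when (2) fails. In fast mode, Theorem 1 and (4) give
$$\nu_{t_k}(w_{k+1}-\theta)\le(1+c)\bar\varepsilon(t_k).$$
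Conversely, the data $z_i\equiv0$ are explained by both $v$ and $-v$ with noise level $\nu_{t_k}(v)$. The worst-case error of the center is therefore within a factor $1+c$ of the best possible in every direction at once.

## V. Applications in System Identification

The following examples are evaluated in closed form.

### A. Application 1: Linear Systems with Transients

When stable systems are identified from periodic inputs through stable filters, the regressors take the form $\phi_i=\phi_i^{\rm p}+\phi_i^{\rm tr}$. Here $\phi_i^{\rm p}$ is periodic and $\phi_i^{\rm tr}$ decays exponentially.

Letting $t\to\infty$ in the local PPE inequalities shows that their projection must be the one onto the span of $\phi_i^{\rm p}$. The upper inequality then fails whenever the transient leaves that span on a set of positive measure.

Suppose the periodic parts jointly span $\mathbb R^n$. For a unit vector $v$,

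$$\sum_i\int_t^{t+T}(v^\top\phi_i)^2\,d\tau\ge\frac12\sum_i\int_t^{t+T}(v^\top\phi_i^{\rm p})^2\,d\tau-\sum_i\int_0^\infty\|\phi_i^{\rm tr}\|^2d\tau .$$

For large $T$, the right side exceeds one uniformly in $t$ and $v$. Hence (2) holds with $\Phi=I$, and Theorem 2 applies regardless of the transients.

### B. Application 2: Sensors of Unequal Quality

Take $\phi_1=(\gamma,0)^\top$, $\phi_2=(1,0)^\top$ and $\phi_3=(0,1)^\top$, with $0<\gamma\le1$ and $\varepsilon_i\equiv1$. The excitation assumptions of [1, Theorem 3] hold. In that protocol, node 1 uses its local least squares estimate for the first coordinate. Its error there tends to $1/\gamma$, whatever the strongly connected graph and the gains.

In this example $\sigma(t)\to1/\sqrt2$. The ultimate error of the fast mode is thus at most $\sqrt2(1+c)(1+2\lambda)$, for every $\gamma$.

Pooling the data does not remove this effect. Let $n=1$, $\phi_1=1$, $\phi_i=(N-1)^{-1/2}$ for $i\ge2$, and $\varepsilon_i\equiv1$, with a common forgetting factor. The minimizer of $\sum_ir_i^2$ has error $(1+\sqrt{N-1})/2$. Since $\sigma(t)\to1$, the ultimate error of the fast mode is at most $(1+c)(1+2\lambda)$, for every $N$.

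### C. Application 3: Alternating Links

Let two nodes have constant unit regressors in $\mathbb R^2$ at an angle $\psi\in(0,\pi/2)$. Let the two directed links be active in alternate unit intervals. With these links, the homogeneous part of the reference system of [1] becomes

$$\dot\xi_1=-\eta_1a_{12}(t)(\xi_1-\xi_2\cos\psi),\qquad \dot\xi_2=-\eta_2a_{21}(t)(\xi_2-\xi_1\cos\psi).$$

In each interval one coordinate is constant, and the other moves monotonically toward $\cos\psi$ times that constant. For positive initial values and integer $m$,

$$\min_i\xi_i(m)\ge(\cos\psi)^m\min_i\xi_i(0).$$

No choice of the gains $\eta_1,\eta_2$ raises the rate above $-\ln\cos\psi$, which tends to zero with $\psi$.

With $\delta=1$ and $D=2$, the noise-free fast mode needs one initial flood and at most five more. It is exact from $t=12$ onward, for every $\psi$.

## VI. Conclusion

Under collective PPE, on uniformly jointly strongly connected digraphs with a common clock and error-free links, exchanging estimates suffices to approach the optimal centralized noise gain. The network contributes only a delay, and noise-free learning takes finite time.

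The sharp mode establishes attainability, but its bound on the cycle length is impractical for large $n$. It remains open whether a factor close to one can be reached with polynomially many floods. Noisy links and unsynchronized clocks are not covered.

## VII. Appendix

For a fixed $t$, write

$$\langle f,f'\rangle_i=\beta_i\int_0^te^{-\beta_i(t-\tau)}f(\tau)f'(\tau)\,d\tau,$$

and let $\|\cdot\|_i$ be the associated norm.

### A. Proof of Lemma 1

**Step 1: Prove (4) and (5).** We have $r_i(x)=\|\phi_i^\top x-z_i\|_i$ and $\nu(v)=\max_i\|\phi_i^\top v\|_i$. Also $\nu(v)=\nu(\Phi(t)v)\le L\|\Phi(t)v\|$. The triangle inequality and the definition of $\sigma$ now give both statements.

**Step 2: Bound $G^*$.** Step 1 gives $\sigma\le L$. Let $v\in\operatorname{Im}\Phi(t)$ be a unit vector with $\nu(v)=\sigma$. If (3) holds, the choice $\vartheta=x+av$ gives $a\le g(r(x)+a\sigma)$ for all $a>0$. Hence $g\ge1/\sigma$.

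By (4) and (5), $r$ is continuous, depends only on $\Phi(t)\vartheta$, and is coercive on $\operatorname{Im}\Phi(t)$. It therefore has a minimizer $x$. For this $x$, (4) gives

$$\sigma\|\Phi(t)(x-\vartheta)\|\le r(x)+r(\vartheta)\le2r(\vartheta),$$

so $G^*\le2/\sigma$. If $r(x)=0$, the same inequality gives $G(x)\le1/\sigma\le G^*$. If $\Phi(t)=0$, then $G\equiv0$.

**Step 3: Use the excitation condition.** The kernel of $Q_i(t)$ consists of the $v$ with $\phi_i^\top v=0$ almost everywhere on $[0,t]$. This proves monotonicity. Under (2), the upper inequality gives $\operatorname{Im}\Phi(t)\subseteq\operatorname{Im}\Phi$. For $t\ge T$, the lower inequality gives

$$N\nu_t(v)^2\ge\sum_i\beta_ie^{-\beta_iT}\int_{t-T}^t(\phi_i^\top v)^2d\tau\ge k_a\Big(\min_i\beta_ie^{-\beta_iT}\Big)\|\Phi v\|^2 .$$

Both remaining claims follow. ∎

### B. Proof of Lemma 2

Assume $K\ge1$. The functionals vanish on $\operatorname{Ker}R$, so we may pass to the quotient, where $R$ is a norm in some dimension $p\le d$. Scale the vectors so that $R(u_j)=1$.

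**Step 1: Prove the general bound.** For $j<k$,

$$R(u_j-u_k)\ge\ell_j(u_j-u_k)>1-1/c=:a .$$

The $R$-balls of radius $a/2$ about the $u_j$ are disjoint and lie in the ball of radius $1+a/2$ about the origin. Comparing volumes gives $K\le(1+2/a)^d$, which is the stated bound.

**Step 2: Prove the bound for large $c$.** The hypotheses remain true when $c$ is decreased, so take $c=3\sqrt d$. John's theorem [22] provides Euclidean coordinates in which

$$\|u\|\le R(u)\le\sqrt p\,\|u\|.$$

Write $\ell_j(u)=a_j^\top u$. Then $\|a_j\|^2\le d$ and $\|u_j\|\le1$. Define

$$S_0=c^{-2}I,\qquad S_k=\Big(1-\frac1d\Big)S_{k-1}+\frac1d\,a_ka_k^\top .$$

The matrix $S_{k-1}$ is a convex combination of $S_0$ and the $a_ja_j^\top$ with $j<k$. Thus $u_k^\top S_{k-1}u_k\le c^{-2}$. Since $a_k^\top u_k=1$, the Cauchy–Schwarz inequality gives $a_k^\top S_{k-1}^{-1}a_k\ge c^2$. By the rank-one determinant formula,

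$$\frac{\det S_k}{\det S_{k-1}}=\Big(1-\frac1d\Big)^{p-1}\Big(1-\frac1d+\frac{a_k^\top S_{k-1}^{-1}a_k}{d}\Big)\ge\frac9e>e .$$

Finally $S_K\le dI$, so $e^K\le(dc^2)^p\le(9d^2)^d$. ∎

### C. Proof of Theorem 1

**Step 1: Prove that the cuts are common and valid.** Put $f_{i,u}=\phi_i^\top(v+sw)-sz_i$, which is linear in $u$. Then

$$R_i(u)=\|f_{i,u}\|_i,\qquad h_i(u)^\top v'=\langle f_{i,u},\phi_i^\top v'\rangle_i .$$

In particular,

$$\|h_i(u)\|\le LR_i(u).\tag{13}$$

Assume inductively that all nodes hold the same model $\mu\le R$ and test the same $u$. Proposal (7) is at distance $\eta R_i(u)$ from $w$. Every node therefore obtains $\rho=R(u)$ and makes the same decision.

Suppose the test fails and $s\ne0$. Then $\rho>0$, and $h=h_j(u)$ for some node $j$ with $R_j(u)=\rho$. This is clear if $x_B\neq w$. If $x_B=w$, all such nodes have $h_j(u)=0$, so it is again true.

The functional $u'\mapsto\langle f_{j,u},f_{j,u'}\rangle_j/\rho$ takes the value $\rho$ at $u$ and the value $h^\top v'/\rho$ at $(v',0)$. Since $s\neq0$, these values determine it, and it equals (9). By Cauchy–Schwarz,

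$$|\ell|\le R,\qquad \ell(u)=R(u).\tag{14}$$

Thus the new model is common and still satisfies $\mu\le R$.

Suppose instead that the test fails and $s=0$. Let $u'=(v,s')$ be the vector (10). Since $\mu(0,1)\le R(0,1)=\rho_0$,

$$R(u')-c\mu(u')\ge\rho-c\mu(u)-(1+c)s'\rho_0=\tfrac12\big(\rho-c\mu(u)\big)>0 .$$

Positive scaling preserves this inequality. The replacement test therefore fails, and it produces a cut because $s'>0$.

**Step 2: Count the floods.** Let $u_1,u_2,\dots$ be the vectors at which cuts are produced. By (14) and the failure condition, they satisfy the hypotheses of Lemma 2 with $d=n+1$. Their number $K$ is bounded in terms of $n$ and $c$.

In fast mode, every cut costs two floods and the only passing test costs one. The total is $2K+1$, which gives the stated bound for $c\ge3\sqrt{n+1}$.

In sharp mode, the polytope has at most $2K$ facets, so a test list has at most $d+(2K)^d$ entries. A passing test costs one flood and a failure costs at most three. The total is at most $(K+1)\big(d+(2K)^d+3\big)$.

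Now suppose $\bar\varepsilon(t_k)=0$ in fast mode. Every cut vanishes at $u^*=(\theta-w,1)$, so $\min_v\mu(v,1)=0$ at every stage. Consequently $\ell_j(u_l)=0$ for $j<l$, while $\ell_l(u_l)>0$. The cuts are thus linearly independent. They all annihilate $u^*\ne0$, so $K\le n$.

**Step 3: Bound the transmitted estimates.** Every tested vector satisfies $\|v\|\le\eta\rho_0$ and $|s|\le1$. Hence

$$R(u)\le L\|v\|+|s|\rho_0\le(1+\eta L)\rho_0 .$$

By (7), (8) and (13), every proposal is within

$$\eta\max\{1,\eta L\}R(u)\le\eta(1+\eta L)^2\rho_0$$

of $w$. Floods only copy proposals, so (11) follows.

**Step 4: Analyze the fast output.** If the first test passes, then $r(w)=0$, and Lemma 1 gives the conclusions for both modes. Assume from now on that $\rho_0>0$.

The function $\mu(\cdot,1)$ is convex, polyhedral and nonnegative, so $v_\mu$ exists. By (14), every cut vanishes on $\operatorname{Ker}\Phi(t_k)\times\{0\}$. The least-norm minimizer therefore lies in $\operatorname{Im}\Phi(t_k)$. When its test passes,

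$$r(w+v_\mu)\le c\mu(v_\mu,1)=c\min_v\mu(v,1)\le c\min_\vartheta r(\vartheta).$$

**Step 5: Analyze the sharp output.** Suppose the whole list passes. Then $R$ vanishes on $\operatorname{Ker}\mu$ and is at most $c$ at each listed vertex. Every $u$ is the sum of an element of $\operatorname{Ker}\mu$ and $\mu(u)$ times a convex combination of these vertices. Hence

$$\mu\le R\le c\mu\quad\text{on }\mathbb R^{n+1}.$$

Taking $s=0$ gives $\Phi_\mu=\Phi(t_k)$. Taking $s=1$ gives

$$G(x,t_k)\le G_\mu(x)\le c\,G(x,t_k)\quad\text{for all }x.\tag{15}$$

In particular, $G_\mu$ is finite somewhere by Lemma 1.

Each sublevel set $\{G_\mu\le g\}$ is closed, convex and invariant under translations in $\operatorname{Ker}\Phi_\mu$. Taking $\vartheta=w$ shows that $\|\Phi_\mu(x-w)\|\le g\rho_0$ on this set. Its intersection with $w+\operatorname{Im}\Phi_\mu$ is therefore compact. Thus $G_\mu$ attains its infimum, and the minimizer nearest to $w$ is unique and lies in $w+\operatorname{Im}\Phi_\mu$. By (15),

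$$G(w_{k+1},t_k)\le\min_xG_\mu(x)\le c\,G^*(t_k).\qquad∎$$

### D. Proof of Theorem 2

**Step 1: Bound the centers.** The initial flood makes $w_0$ common, so Theorem 1 applies to every cycle by induction. Each cycle lasts between $D\delta$ and $MD\delta$.

Under (2), all increments of the center lie in $\operatorname{Im}\Phi$. Hence $w_k-\theta^\Phi=\Phi(w_k-\theta)$. If $t_{k-1}\ge T$, then

$$\|w_k-\theta^\Phi\|\le\Gamma(t_{k-1})\bar\varepsilon(t_{k-1}).\tag{16}$$

In sharp mode this is (3) with $\vartheta=\theta$. In fast mode it follows from (4) and $r(w_k,t_{k-1})\le c\bar\varepsilon(t_{k-1})$.

**Step 2: Bound every estimate.** By (5),

$$r(w_k,t_k)\le\bar\varepsilon(t_k)+L\|w_k-\theta^\Phi\|.$$

Together with (11), this gives, for $t\in[t_k,t_{k+1})$,

$$\|\hat\theta_i(t)-\theta^\Phi\|\le(1+\lambda)\|w_k-\theta^\Phi\|+\frac\lambda L\bar\varepsilon(t_k).$$

Now (16) and $1/L\le\Gamma(t_k)$ yield (12) whenever $t_{k-1}\ge T$. The first cycle that starts at or after $T$ ends by $T+2MD\delta$. This covers the asserted range of $t$.

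Lemma 1 gives $\Gamma\le2c/\sigma$, which is bounded on $[T,\infty)$ independently of the measurements. If the noise vanishes after $t_a$, then

$$\bar\varepsilon(t)\le e^{-(t-t_a)\min_i\beta_i/2}\,\bar\varepsilon(t_a),\qquad t\ge t_a .$$

The delay in (12) is bounded, so the rate follows.

**Step 3: Treat the noise-free case.** A nondecreasing family of subspaces of $\mathbb R^n$ is eventually constant, so $T_0$ exists. All increments of the center again lie in $\operatorname{Im}\Phi$.

Consider the first cycle with $t_k\ge T_0$. Since $\bar\varepsilon=0$, Theorem 1 and Lemma 1 give $\Phi(w_{k+1}-\theta)=0$. Hence $w_{k+1}=\theta^\Phi$. Every later cycle has $\rho_0=0$, so it keeps its center, and (11) shows that all estimates equal that center.

The cycle under consideration ends by $T_0+2MD\delta$. In fast mode, $M$ can be replaced by $2n+1$. ∎

### E. Proof of Corollary 1

From slot $D-1$ onward, each flood lasts at least $D$ periods. The first flood of that slot produces a common center $w_{D-1}$, whatever happened earlier. Theorem 1 then applies in that slot and in every later one, and each of these cycles finishes within its slot.

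Later agreement floods leave the common center unchanged. In the part of $[t_k,t_{k+1})$ not occupied by tests, the estimates equal $w_k$ or $w_{k+1}$, both of which are controlled by (16). The proof of Theorem 2 therefore applies from this slot onward.

Slot $k$ has length $(M+1)(k+1)\delta$. Thus $t_k$ has order $k^2$, and the delay is $O(\sqrt t)$. ∎

### F. Proof of Theorem 3

**Step 1: Construct periodic data.** Fix a data record and $t\ge T$. Put $J=\lfloor t/T\rfloor$ and $q_i=e^{-\beta_iT}$. For $\tau\in(t-T,t]$, define

$$\zeta_i(\tau)=\frac{\sum_{j=0}^{J-1}q_i^j\,z_i(\tau-jT)}{\sum_{j=0}^{J-1}q_i^j},$$

and extend $\zeta_i$ periodically. Let

$$m_i(\vartheta)^2=\frac{\beta_i}{1-q_i}\int_0^T(\zeta_i-\phi_i^\top\vartheta)^2d\tau .$$

On $(t-(j+1)T,\,t-jT]$, the discount weight is at least $q_i^{j+1}$. Periodicity of $\phi_i$ and Jensen's inequality therefore give, for the original record,

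$$r_i(\vartheta,t)^2\ge q_i(1-q_i^J)\,m_i(\vartheta)^2 .\tag{17}$$

**Step 2: Apply the centralized estimator.** Feed the periodic record $\zeta$ to $\check\theta$. Every $\vartheta$ explains this record with a bounded noise whose level never exceeds $\max_im_i(\vartheta)$. In particular, $\Phi\check\theta$ is eventually bounded and has a limit point $x$ as time tends to infinity. This point does not depend on $\vartheta$, and

$$\|\Phi(x-\vartheta)\|\le g\max_im_i(\vartheta)\quad\text{for all }\vartheta .$$

By (17),

$$G^*(t)\le g\max_i\big[q_i(1-q_i^J)\big]^{-1/2}.$$

Letting $t\to\infty$ proves the bound. Constant regressors are $T$-periodic for every $T>0$, so for them we may then let $T\downarrow0$.

**Step 3: Exclude locally linear protocols.** In the setting of part 2, the measurements are constants, and $(z_1,z_2)$ ranges over $\mathbb R^2$ as $\theta$ does.

Call a function of $(a,b)$ *separable* if it is a finite sum of products of a function of $a$ and a function of $b$. Separable functions are closed under addition and under multiplication by a function of one variable. By induction on the sampling periods, every coordinate of every estimate has the form $f_0+f_1z_1+f_2z_2$ with separable $f_0,f_1,f_2$.

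The second coordinate of $\theta$ is $(z_1-z_2)/(a-b)$. Exactness at a fixed time would make $1/(a-b)$ separable. The matrices $[1/(a_j-b_l)]$ would then have uniformly bounded rank. But for distinct $a_j\in[0,1]$ and distinct $b_l\in[2,3]$, these Cauchy matrices are nonsingular in every size, a contradiction. ∎
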